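# Caching with Arbitrary Request Sequences in Small Cell Networks: The Price of Dropping Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A caching network is considered in which the hit probability of each file is a continuous concave function of its share of $d$ storage budgets, and is zero when that share is zero. Suppose that, for every library size, $n$ i.i.d. requests suffice to learn a caching strategy with expected excess loss $\epsilon$. We show that the i.i.d. assumption can then be removed. For every $T\ge Cdn\log(2dn)$ there exists a policy, updating the caches after each request, whose average loss on *every* sequence of $T$ requests is within $C\epsilon$ of the best fixed strategy in hindsight. The constant $C$ is universal, and the factor $d$ is necessary in this class of networks. For random caching in a Poisson network with caches of size $M\ge2$ and fixed mean coverage, we give an explicit policy. Its regret has order $M^{2/3}T^{1/3}$ once $T$ exceeds a constant multiple of $M$, and this is optimal for large libraries. The resulting waiting time has order $M\epsilon^{-3/2}$, with no statistical assumption on the requests.

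## I. Introduction

Small base stations (SBSs) relieve the backhaul of a cellular network only if they store the files that nearby users ask for. When the popularity of the files is known, choosing what to store is an optimization problem. It was studied for a fixed topology in [4] and for randomly located stations in [5].

In practice the popularity must be learned, and the operator needs to know how long this takes. In [1], this *waiting time* was introduced for random caching in a Poisson network. For i.i.d. requests from a library of $N$ files, a waiting time of order $N^2\epsilon^{-2}\log N$ was shown to suffice for excess loss $\epsilon$. Parametric profiles were treated in [2]. The first open problem listed in [1] asks what happens when the profile differs between users and changes with time. In [3], non-stationary $\beta$-mixing requests were allowed, with bounds that depend on the mixing coefficients and on a discrepancy term, and that again suggest a waiting time of order $N^2$.

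A separate line of work makes no statistical assumption and measures regret against the best fixed placement. In [6], the minimax regret of one cache of size $M$ over $T$ requests was shown to have order $\sqrt{MT}$. Networks of caches were treated in [7], and mirror descent policies in [8]. These results do not say how much longer a given network must wait when stationarity fails.

### A. Main contributions of this paper

We compare the two waiting times directly, without computing either of them. The networks considered have concave per-file hit probabilities and $d$ storage budgets, and both waiting times are taken in the worst case over the library. Our findings are these.

1. Arbitrary requests lengthen the optimal i.i.d. waiting time $n$ by a factor $O(d\log(2dn))$ at most, if the accuracy is relaxed by a universal constant factor (Theorem 1).
2. The factor $d$ cannot be reduced in this class (Theorem 2).
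3. In the network of [1], with $M\ge2$ and mean coverage $\lambda$, an explicit policy has regret $O(\lambda(1+\lambda)^{-1/3}M^{2/3}T^{1/3})$ for all $T\ge(1+\lambda)M$. For large libraries this is optimal up to a universal constant (Theorem 3).

Theorem 1 is a converse to online-to-batch conversion [9]. No converse holds for general learning problems, since thresholds on a line are learnable from i.i.d. data but not online [10]. The frequent agreement of statistical and adversarial rates was examined in [11], whose duality formula is our starting point. Closest in spirit is [12], which nearly determines the regret of every proper loss on a fixed alphabet, to within $\log T$ for two outcomes. Here the alphabet is the library, whose size is unbounded, and the gap is governed by $d$.

Section II sets up the model, Section III states the results, and Section IV concludes. All proofs are in the appendices.

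## II. System Model and Communications Protocol

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $|x|$ is the $\ell_1$ norm.

A *network* with $d$ storage budgets is a nonempty family $\mathcal H$ of continuous concave functions $h:[0,1]^d\to[0,1]$ with $h(0)=0$. Each function describes a type of file: $h(u)$ is the probability that a request for it is served from the caches when it holds the fraction $u_b$ of budget $b$. A *library* is a finite list $h_1,\dots,h_N\in\mathcal H$, with repetitions allowed. A *caching strategy* is $y=(y_1,\dots,y_N)$ with $y_i\in[0,1]^d$ and $\sum_iy_i\le\mathbf 1$.

Under a popularity profile $P=(p_1,\dots,p_N)$, the offloading loss is $1-\sum_ip_ih_i(y_i)$, in units of the time needed to fetch one file. For $x\in\mathbb R^N$, define
$$F(x)\triangleq\max_y\sum_ix_ih_i(y_i).$$
This function is convex, positively homogeneous and nondecreasing.

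In [1], the SBSs form a Poisson process of density $\lambda_s$, and a user communicates with those within distance $\gamma$. Each SBS fills its cache with $M$ independent draws from the distribution $(y_i)$. With $\lambda\triangleq\lambda_s\pi\gamma^2$, this gives $d=1$ and
$$h(u)=1-\exp\{-\lambda[1-(1-u)^M]\};\tag{1}$$
see [1, Appendix A] and [2, Theorem 1]. The model also includes the following.

- Geographic caching [5] with any random number $Z$ of covering stations: $h(u)=1-\mathbb E(1-\min\{Mu,1\})^Z$.
- Networks with $d$ independent Poisson tiers: $h(u)=1-\exp\{-\sum_b\lambda_b\min\{M_bu_b,1\}\}$.
- Coded caching at $d$ helpers in any topology [4]: $h(u)=\mathbb E\min\{1,\sum_{b\in\mathcal N}M_bu_b\}$. Here $h$ is the mean fraction of the file served, and the user's set of helpers $\mathcal N$ is independent of the request.

Unequal file sizes correspond to different members of $\mathcal H$. The learner always knows the library.

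## III. Learning Complexity

**Definition 1** (*Stationary requests*). The learner sees $n$ i.i.d. requests from an unknown $P$ and outputs a strategy $\hat y$. The minimax excess loss is
$$\rho(n)\triangleq\sup_{\text{libraries}}\ \inf_{\hat y}\ \sup_P\Big[F(P)-\mathbb E\sum_ip_ih_i(\hat y_i)\Big].$$
The waiting time $n_{\rm iid}(\epsilon)$ is the least $n\ge1$ with $\rho(n)\le\epsilon$.

**Definition 2** (*Arbitrary requests*). A policy chooses $y^t$ from the requests $i_1,\dots,i_{t-1}$. It may depend on $T$, and updates are free. With $\mathbf e_i$ the unit vectors, the minimax regret is
$$V(T)\triangleq\sup_{\text{libraries}}\ \inf_{\text{policies}}\ \max_{i_1,\dots,i_T}\Big[F\Big(\sum_t\mathbf e_{i_t}\Big)-\sum_th_{i_t}(y^t_{i_t})\Big].$$
The waiting time $n_{\rm arb}(\epsilon)$ is the least $n\ge1$ such that $V(T)\le\epsilon T$ for all $T\ge n$.

Both waiting times are counted in requests. Dividing by the request rate of the cell expresses them in units of time.

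### A. From stationary to arbitrary requests

**Theorem 1.** *For every network with $d$ storage budgets and all integers $n,T\ge1$,*
$$T\rho(T)\le V(T)\le C\big(T+nd\log(2dT)\big)\rho(n).\tag{2}$$
*Consequently, if $n=n_{\rm iid}(\epsilon)$ is finite, then*
$$n\le n_{\rm arb}(\epsilon)\qquad\text{and}\qquad n_{\rm arb}(C\epsilon)\le Cdn\log(2dn).$$

*Proof:* See Appendices A and B. ∎

Four points deserve comment.

1. The factor in (2) does not involve the cache sizes, the densities or the shape of the hit functions.
2. Users may have different profiles, and these may drift or be correlated in any way. Restarting the policy every $T$ requests gives the same guarantee against the best strategy for each window.
3. Fast rates are preserved. If $\rho(n)$ has order $n^{-\alpha}$, then $V(T)$ has order between $T^{1-\alpha}$ and $T^{1-\alpha}(d\log(2dT))^\alpha$.
4. The supremum over libraries in $\rho$ is used in the proof. The policy comes from a minimax argument, and no claim is made about its running time.

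The proof rests on one observation. If two allocations to a file are both nearly optimal, then the popularity of that file must track a linear function of the $d$ storage prices. A volume argument shows that the accumulated prices can double in some direction only $O(d\log(2dT))$ times. Between doublings, the randomness that an adversary can exploit is dominated by that of an i.i.d. problem.

### B. The factor $d$ is necessary

**Theorem 2.** *For every $d$, the network with the $d$ file types*
$$h^{(b)}(u)=\min\Big\{u_b,\ \min_{l>b}\sqrt{2d\,u_l}\Big\},\qquad b=1,\dots,d,\tag{3}$$
*where $h^{(d)}(u)=u_d$, satisfies $\rho(n)\le12/\sqrt n$ for $n\ge d^{10}$ and $V(T)\ge c\sqrt{dT}$ for $T\ge d$.*

*Proof:* See Appendix C. ∎

For small $\epsilon$, this network has $n_{\rm iid}(\epsilon)\le C/\epsilon^2$ and $n_{\rm arb}(\epsilon)\ge cd/\epsilon^2$. Theorem 1 is therefore sharp up to its logarithm. The functions (3) are constructed for this purpose and are not derived from a coverage model.

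### C. An explicit policy for the Poisson network

Let $h$ be given by (1), and put
$$\mu\triangleq\lambda M,\qquad S\triangleq(1+\lambda)M,\qquad\omega\triangleq\lambda/(1+\lambda),$$
so that $\mu=\omega S$. Let $G_a$ denote a Gamma variable with shape $a$ and scale one, with $G_0=0$. Define
$$u(z)\triangleq\arg\max_{u\in[0,1]}\,[zh(u)-\mu u],\qquad U(k,\theta)\triangleq\mathbb E\,u(G_k/\theta).$$
Let $k^t_i$ be the number of requests for file $i$ before time $t$. The policy is
$$y^t_i=U(k^t_i,\theta_t),\qquad\theta_t=\min\Big\{\theta\ge1:\sum_iU(k_i^t,\theta)\le1\Big\}.\tag{4}$$
Any unused probability may be assigned arbitrarily. Smoothing counts by Gamma variables is the Bayesian bootstrap, which was analyzed for adversarial forecasting in [12], [13]. Rule (4) averages the allocation at a common price instead of sampling it.

**Theorem 3.** *Let $M\ge2$, $\lambda>0$ and $T\ge S$. For every $N$ and every request sequence, the regret of (4) is at most $C\omega S^{2/3}T^{1/3}$. If $N\ge5S^{2/3}T^{1/3}$, then every policy has regret at least $c\,\omega S^{2/3}T^{1/3}$ on some sequence.*

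*Proof:* See Appendix D. ∎

This has the following consequences.

1. For $\epsilon\le c\omega$, the waiting time $n_{\rm arb}(\epsilon)$ has order $S(\omega/\epsilon)^{3/2}$. Policy (4) attains it without knowing $T$, $N$ or $\epsilon$.
2. Gradient methods guarantee regret of order $\sqrt T$ here, and the logarithmic bounds of [14] grow with $N$. Theorem 3 identifies $1/3$ as the best exponent of $T$ in a bound free of $N$.
3. There is no conflict with the $\sqrt{MT}$ lower bound of [6]. The benchmark here is the best *random* caching strategy, whose hit probability (1) is strictly concave.

## IV. Concluding Remarks

For networks with concave hit probabilities and unrestricted library size, stationarity shortens the waiting time by at most the number of storage budgets times a logarithm, up to a constant factor in the accuracy. Any library-independent guarantee for i.i.d. requests thus extends to arbitrary requests. For the network of [1], a water-filling rule attains the optimal order of regret.

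The following questions remain open.

1. Is the logarithm in (2) necessary, and can the bound be attained by a policy as simple as (4)?
2. What replaces $d$ when the adversary also chooses the location of each user in a fixed topology?

## Appendix A: Three Lemmas

For a vector $a\ge0$, let $G_a$ have independent coordinates $G_{a_i}$, and define
$$D(a)\triangleq\mathbb EF(G_a)-F(a)\ge0.$$
We write $a\wedge1$ for the coordinatewise minimum. The first lemma turns a gain from Gamma noise into a lower bound for every i.i.d. learner.

**Lemma 1.** *For every library, every $a\ge0$ and every $n\ge1$,*
$$D(a)+F(a\wedge1)\le C(|a|+n)\rho(n).$$

*Proof.* Let $\beta=e^{-7}$, $q=\beta/(1+\beta)$ and $b=4/(1+\beta)\in[2,4]$.

*A coupling.* Given $G_a$, let the $k_i$ be independent Poisson variables with means $\beta G_{a_i}$. The generating function of $k_i$ is $((1-q)/(1-qz))^{a_i}$. Hence $k_i$ has the law of $\sum_{j\ge1}jn_{ij}$, where the $n_{ij}$ are independent Poisson variables with means $a_iq^j/j$.

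We realize these variables on a second probability space. Write $G_{a_i}$ as the sum of the points of a Poisson process of intensity $a_ie^{-s}/s$ on $(0,\infty)$. The intervals $[jb-\frac12,jb+\frac12]$ are disjoint, and on the $j$th one
$$e^{-s}/s\ge e^{-4.5j}/(4.5j)\ge q^j/j.$$
By thinning, mark a subprocess of constant intensity $a_iq^j/j$ on that interval, and let $n_{ij}$ count its points. These points have mean $jb$, so
$$\mathbb E[G_{a_i}-a_i\mid(n_{ij})_j]=b\Big(\sum_jjn_{ij}-\beta a_i\Big).$$
Thus $(a+k)/(1+\beta)$ has the law of a conditional expectation of $a+(G_a-a)/4$. Convexity gives
$$\mathbb EF\Big(\frac{a+k}{1+\beta}\Big)\le F(a)+\frac{D(a)}4.\tag{5}$$

*Large $|a|$.* Suppose $\alpha\triangleq|a|\ge C_0n$, where $C_0=32/\beta$. Take the Dirichlet prior $P=G_a/|G_a|$. It is independent of $|G_a|$, so $\mathbb EF(P)=\mathbb EF(G_a)/\alpha$. After $m$ requests with count vector $k^{(m)}$, the posterior mean is $(a+k^{(m)})/(\alpha+m)$. This is a martingale, so
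$$Q(m)\triangleq\frac{\mathbb EF(a+k^{(m)})}{\alpha+m}-\frac{F(a)}\alpha$$
is nonnegative and nondecreasing. The Bayes risk with $n$ requests is $D(a)/\alpha-Q(n)$, and it is at most $\rho(n)$.

Now let $m$ be Poisson with mean $\beta|G_a|$. Then $m$ is independent of $P$ and of the requests, and $k^{(m)}$ has the law of $k$. By (5),
$$\alpha Q(n)\Pr\{m\ge n\}\le\mathbb E[(\alpha+m)Q(m)]\le(1+\beta)D(a)/4.$$
The mean of $m$ is $\beta\alpha$ and its variance is $\beta(1+\beta)\alpha$. Chebyshev's inequality gives $\Pr\{m\ge n\}\ge3/4$. Hence $Q(n)\le D(a)/(2\alpha)$, and so $D(a)\le2\alpha\rho(n)$.

*General $a$.* If $m$ files of one type $h$ each have weight $s/m$, concavity shows that they contribute at most
$$s\max_{u\le\mathbf 1/m}h(u)\tag{6}$$
to $F$. This tends to zero as $m\to\infty$. Append such files with $s=C_0n$. This does not decrease $\mathbb EF(G_a)$, so the previous case gives, in the limit,
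$$D(a)\le2(|a|+C_0n)\rho(n).\tag{7}$$

*The second term.* Replace each file $i$ by $m$ copies of weight $a_i/m$, and call the new weight vector $a'$. By (6), $F(a')\to0$. Let $X_i$ be the largest coordinate of $G_{a'}$ among the copies of file $i$. The Poisson representation gives
$$\mathbb EX_i\ge\Pr\{X_i>1\}\ge1-\exp\Big\{-a_i\int_1^\infty\frac{e^{-s}}s\,ds\Big\}\ge c\,(a_i\wedge1).$$
Therefore $\mathbb EF(G_{a'})\ge\mathbb EF(X)\ge F(\mathbb EX)\ge cF(a\wedge1)$. Apply (7) to $a'$ and let $m\to\infty$. ∎

**Lemma 2.** *There is a universal $\eta\in(0,\frac12]$ with the following property. Let $a\ge16$, and let $\xi$ be a centered real variable with $\mathbb Ee^{t\xi}\le e^{\eta at^2}$ for $|t|\le1/\eta$. Then $\mathbb Ef(a+\xi)\le\mathbb Ef(G_a+1)$ for every nondecreasing convex Lipschitz $f$.*

*Proof.* Let $Z=G_a-a$. By the standard criterion for the increasing convex order [18, Section 4.A], it suffices to show that $\mathbb E(\xi-s)^+\le\mathbb E(Z+1-s)^+$ for all real $s$.

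For $s\ge0$ put $m(s)=\min\{s^2/a,s\}$. By Stirling's formula, the density of $Z$ at $z\ge-a/2$ is at least
$$\frac{(1+z/a)^{a-1}e^{-z}}{3\sqrt a}\ge\frac c{\sqrt a}\,e^{-m(|z|)}.$$
For $z\le a$ this uses $\log(1+v)\ge v-v^2$ on $[-\frac12,1]$, and for $z>a$ it is immediate. Integrate over an interval of length $\sqrt a\le a/4$, using $m(s+\sqrt a)\le2m(s)+2$. This gives
$$\mathbb E(\pm Z-s)^+\ge c_1\sqrt a\,e^{-2m(s)}$$
for a universal $c_1>0$. The bound holds for all $s\ge0$ with the plus sign, and for $0\le s\le a/4$ with the minus sign.

Let $t_0=e/c_1$ and $t=t_0/\sqrt a+3\min\{s/a,1\}$. Then $ts\ge3m(s)$ and $at^2\le2t_0^2+18m(s)$. Take $1/\eta\ge\max\{18,2t_0^2,t_0+3\}$. For $s\ge0$,
$$\mathbb E(\pm\xi-s)^+\le t^{-1}e^{\eta at^2-ts}\le c_1\sqrt a\,e^{-2m(s)}.$$
Every centered $X$ satisfies $\mathbb E(X+s)^+=s+\mathbb E(-X-s)^+$. Hence $\mathbb E(\xi-s)^+\le\mathbb E(Z-s)^+$ for all $s\ge-a/4$. For $s<-a/4$, the bound $\mathbb E\xi^2\le2\eta a$ gives
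$$\mathbb E(\xi-s)^+\le|s|+\frac{\mathbb E\xi^2}{4|s|}\le|s|+1\le\mathbb E(Z+1-s)^+.\qquad∎$$

For a random request sequence, let $P_t=(p_{t,i})_i$ be the conditional law of $i_t$ given the past, and put
$$\zeta_{t,i}\triangleq\mathbf 1\{i_t=i\}-p_{t,i}.$$
A quantity indexed by $t$ is *predictable* if it is determined by $i_1,\dots,i_{t-1}$. For a vector $\ell\ge0$, let $Y_\ell$ have independent coordinates distributed as $\mathrm{Poisson}(\ell_i)-\ell_i$. The next lemma is a discrete analogue of the time change of point processes to Poisson processes.

**Lemma 3.** *Let $\chi_{t,i}\in\{0,1\}$ be predictable, with $\sum_t\chi_{t,i}p_{t,i}\le\ell_i$ for constants $\ell_i$. Put $Z_i=\sum_t\chi_{t,i}\zeta_{t,i}$. Then $\mathbb E\Phi(Z)\le\mathbb E\Phi(2Y_\ell)$ for every convex Lipschitz $\Phi$.*

*Proof.* Condition on the past at time $t$, and put $p=(\chi_{t,i}p_{t,i})_i$ and $X=(\chi_{t,i}\zeta_{t,i})_i$. Realize $Y_p+p$ by taking a Poisson(1) number of terms of an i.i.d. sequence $I_1,I_2,\dots$ with law $P_t$, and counting those with $\chi_{t,I_j}=1$. Then $\mathbb E[Y_p\mid I_1]$ has the law of $(1-e^{-1})X$. Since $X$ is centered and $2(1-e^{-1})\ge1$, we get $\mathbb Ef(X)\le\mathbb Ef(2Y_p)$ for convex $f$.

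Let $W(z,\ell)=\mathbb E\Phi(z+2Y_\ell)$. Independent Poisson variables add, so $\mathbb EW(z+X,\ell-p)\le W(z,\ell)$ whenever $p\le\ell$. Also $\Phi(z)\le W(z,\ell)$ by Jensen's inequality. Iterating over $t$ proves the lemma. ∎

## Appendix B: Proof of Theorem 1

For the lower bound, run any policy on i.i.d. requests and output the average of $y^1,\dots,y^T$, as in [9]. The hit functions are concave and $\mathbb EF(\sum_t\mathbf e_{i_t})\ge TF(P)$. Hence $\rho(T)\le V(T)/T$.

For the upper bound, rescale the family so that $\sup_{h\in\mathcal H}\max h=1$; the zero family is trivial. Lemma 1 for a single file then gives
$$1\le Cn\rho(n).\tag{8}$$
Fix a library.

**Step 1: Duality and prices.** For a compact convex action set and continuous convex losses, [11, Theorem 1] expresses the minimax regret as a supremum over laws of the outcome sequence. In our setting it is the supremum of
$$\mathcal R\triangleq\mathbb E\Big[F\Big(\sum_t\mathbf e_{i_t}\Big)-\sum_tF(P_t)\Big].\tag{9}$$
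Fix such a law and put $\Delta_t(y)=F(P_t)-\sum_ip_{t,i}h_i(y_i)\ge0$. Then
$$\mathcal R=\mathbb E\max_y\Big[\sum_{t,i}h_i(y_i)\zeta_{t,i}-\sum_t\Delta_t(y)\Big].\tag{10}$$
As in [15], the negative term will be used to offset the noise.

The strategy $y=0$ satisfies the budgets strictly. Lagrange duality therefore gives predictable prices $\nu_t\in\mathbb R_+^d$ with
$$F(P_t)=|\nu_t|+\sum_i\phi_{t,i},\qquad\phi_{t,i}\triangleq\max_{u\in[0,1]^d}[p_{t,i}h_i(u)-\nu_t\cdot u]\ge0.$$
In particular $|\nu_t|\le1$. Put $\Delta_{t,i}(u)=\phi_{t,i}-p_{t,i}h_i(u)+\nu_t\cdot u\ge0$. Every strategy satisfies
$$\sum_i\Delta_{t,i}(y_i)\le\Delta_t(y).\tag{11}$$
Moreover, for all $u,u'\in[0,1]^d$,
$$\big|p_{t,i}(h_i(u)-h_i(u'))-\nu_t\cdot(u-u')\big|\le\Delta_{t,i}(u)+\Delta_{t,i}(u').\tag{12}$$

**Step 2: Epochs.** This step adapts the determinant-doubling rule of [16]. Let $\delta=1/(4dT)$ and
$$\|v\|_t\triangleq\delta|v|+\sum_{s\le t}|\nu_s\cdot v|.$$
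This is the support function of the zonotope $\mathcal Z_t=[-\delta,\delta]^d+\sum_{s\le t}[-\nu_s,\nu_s]$. If the previous epoch ended at time $\sigma$ (initially $\sigma=0$), the current epoch ends at the first $t$ such that $\|v\|_t>2\|v\|_\sigma$ for some $v$. Thus every $t$ in the current epoch satisfies
$$\|v\|_{t-1}\le2\|v\|_\sigma\quad\text{for all }v.\tag{13}$$

Suppose the epoch ends at $t$, with witness $v$. Let $w=\sum_{\sigma<s\le t}\operatorname{sign}(\nu_s\cdot v)\nu_s$. Then $w\cdot v>\|v\|_\sigma$, so every chord of $\mathcal Z_\sigma$ parallel to $w$ is shorter than the segment $[-w,w]$. Since $\mathcal Z_t\supseteq\mathcal Z_\sigma+[-w,w]$, the volume at least doubles. All the zonotopes lie in $[-T-\delta,T+\delta]^d$. The number of completed epochs is therefore at most
$$K\triangleq\lceil d\log_2(1+4dT^2)\rceil.$$

**Step 3: Three kinds of pairs $(t,i)$.** For $j\ge0$ define
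$$w_j=2^{-j/3}/10,\qquad r_j=80\cdot2^{j/3},\qquad\kappa_j=\frac{4r_j}{\eta w_j^2}=\frac{32000}\eta\,2^j.$$
Then $\sum_jw_j\le\frac12$ and $\sum_j1/r_j\le\frac1{16}$. Let $\Theta=\sum_{2^j\le K}16\kappa_j$. Take $L=C_1K$, with the universal constant $C_1$ so large that $L\ge8\Theta$ and $2T^2e^{-L/200000}\le1$.

Write $A_i(t)=\sum_{s\le t}p_{s,i}$. A *block* $\mathcal B$ of level $j$ is the union of the completed epochs numbered $(m-1)2^j+1,\dots,m2^j$, for some $m\ge1$. Let $x^{\mathcal B}=\sum_{t\in\mathcal B}P_t$, and let $t_{\mathcal B}$ be the last time in $\mathcal B$.

Let $\sigma$ be the end of the epoch preceding that of $t$. We classify $(t,i)$ as follows.

- It is *initial* if $A_i(t-1)<L$.
- It is *settled* if $A_i(t-1)\ge\max\{L,4A_i(\sigma)\}$.
- Otherwise it is *charged* to a block $\mathcal B$ with $t_{\mathcal B}<t$, chosen by a fixed rule, whose level $j$ satisfies
$$x_i^{\mathcal B}\ge16\kappa_j\quad\text{and}\quad A_i(t)-A_i(t_{\mathcal B})\le r_jx_i^{\mathcal B}.\tag{14}$$

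We check that such a block exists. By the binary expansion of the number of earlier epochs, $\{1,\dots,\sigma\}$ splits into consecutive blocks $\mathcal B_1,\dots,\mathcal B_J$ of distinct levels. Let $R_m$ be the sum of $p_{s,i}$ from the start of $\mathcal B_m$ through time $t$, and let $R_{J+1}=A_i(t)-A_i(\sigma)$. If (14) fails for $\mathcal B_m$, of level $j$, then
$$R_m\le(1+1/r_j)R_{m+1}+16\kappa_j.$$
If it fails for every $m$, then $A_i(t)=R_1\le e^{1/16}(A_i(t)-A_i(\sigma)+\Theta)$, and so
$$A_i(\sigma)\le A_i(t)/16+\Theta.$$
For a pair that is not initial, $A_i(t)\le2A_i(t-1)$ and $\Theta\le A_i(t-1)/8$. Hence $A_i(\sigma)\le A_i(t-1)/4$, and the pair is settled.

The classification is predictable. We split the double sum in (10) accordingly. Half of $\sum_t\Delta_t(y)$ is given to the settled pairs, and $w_j\sum_{t\in\mathcal B}\Delta_t(y)$ to each block of level $j$. This is allowed because each time lies in at most one block per level. The resulting terms are maximized over $y$ separately.

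**Step 4: Initial pairs.** Let $X_i$ count the times $t$ with $i_t=i$ and $(t,i)$ initial. These pairs contribute at most $F(X)\le T$. For each $i$, the sum of $p_{t,i}$ over them is at most $L+1\le2L$.

Given a first request for $i$, the exponential Markov inequality bounds the probability of at least $4L$ further initial requests by $e^{2L(e-1)-4L}\le e^{-L/2}$. At most $T$ files are requested, so $\Pr\{\max_iX_i>5L\}\le Te^{-L/2}$. Outside this event, apply Lemma 1 with $a=X/(5L)$. The expected contribution is at most
$$C(T+Ln)\rho(n)+1.\tag{15}$$

**Step 5: Settled pairs.** Let $(t,i)$ be settled and take $u,u'\in[0,1]^d$. Put
$$W=|h_i(u)-h_i(u')|,\qquad v=u-u',\qquad E=\sum_{s<t}[\Delta_{s,i}(u)+\Delta_{s,i}(u')].$$
Apply (12), then (13), then (12) again:
$$WA_i(t-1)\le\|v\|_{t-1}+E\le2\|v\|_\sigma+E\le2\delta d+2WA_i(\sigma)+3E.$$
Since $A_i(\sigma)\le A_i(t-1)/4$, this gives $WA_i(t-1)\le1/T+6E$. Choose $u'$ to minimize $\sum_{s<t}\Delta_{s,i}$, which is a predictable choice. Then, for every $u$,
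$$|h_i(u)-h_i(u')|\le\frac{1/T+12\sum_{s\le T}\Delta_{s,i}(u)}{A_i(t-1)}.\tag{16}$$

For $l\ge0$, let group $(i,l)$ consist of the settled pairs $(t,i)$ with $2^lL\le A_i(t-1)<2^{l+1}L$. At most $T$ groups are nonempty, because $\sum_iA_i(T)=T$. Let $Z_{il}$ be the sum of $\zeta_{t,i}$ over the group, and let $\hat h_{il}$ be the value $h_i(u')$ at its first pair. By predictability, $\mathbb E\sum_{i,l}\hat h_{il}Z_{il}=0$.

Freedman's inequality [17] states that a martingale $Z$ started at zero, with increments bounded by one and total conditional variance at most $v_0$, satisfies
$$\Pr\{|Z|>b\}\le2\exp\{-b^2/(2v_0+2b/3)\}.$$
Apply it from the first pair of a group, with $v_0=2^{l+1}L$ and $b=b_l\triangleq2^{3l/4}L/200$. The conditional probability is at most $2e^{-L/200000}$. Since $|Z_{il}|\le T$, the groups with $|Z_{il}|>b_l$ contribute at most one in expectation.

For the other groups, use (16), (11) and $\sum_lb_l/(2^lL)\le1/24$. For every strategy $y$,
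$$\sum_{i,l}|h_i(y_i)-\hat h_{il}|\,b_l\le1+\frac12\sum_t\Delta_t(y),$$
where the sum is over nonempty groups. After subtracting their share of the negative term, the settled pairs contribute at most $2$ in expectation.

**Step 6: Charged pairs.** Condition on the history at the completion of a block $\mathcal B$ of level $j$. Write $x,w,r,\kappa$ for $x^{\mathcal B},w_j,r_j,\kappa_j$. Let $Z_i$ be the sum of $\zeta_{t,i}$ over the pairs $(t,i)$ charged to $\mathcal B$, all of which lie in the future. Since $\sum_{t\in\mathcal B}F(P_t)\ge F(x)$,
$$\max_y\Big[\sum_ih_i(y_i)Z_i-w\sum_{t\in\mathcal B}\Delta_t(y)\Big]\le F(wx+Z)-wF(x).$$

By (14), Lemma 3 applies with $\ell_i=rx_i\mathbf 1\{x_i\ge16\kappa\}$. Put $a=x/\kappa$ and $\xi=2Y_\ell/(w\kappa)$. The conditional expectation of the right side is at most $w\kappa[\mathbb EF(a+\xi)-F(a)]$.

If $a_i<16$, then $\xi_i=0$. If $a_i\ge16$ and $|t|\le1/\eta$, then $s=2t/(w\kappa)$ satisfies $|s|\le1$, and
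$$\log\mathbb Ee^{t\xi_i}=\ell_i(e^s-1-s)\le\ell_is^2=\eta a_it^2.$$
Replace the independent coordinates one at a time, using Jensen's inequality in the first case and Lemma 2 in the second. As $F$ is subadditive and nondecreasing,
$$\mathbb EF(a+\xi)\le\mathbb EF(G_a)+F(a\wedge1).$$
By Lemma 1, the block contributes at most $Cw_j(|x^{\mathcal B}|+\kappa_jn)\rho(n)$.

At level $j$ there are at most $K/2^j$ blocks, and their masses $|x^{\mathcal B}|$ sum to at most $T$. Since $\kappa_j/2^j$ is constant, all blocks together contribute at most
$$C\sum_jw_j(T+Kn)\rho(n)\le C(T+Kn)\rho(n).\tag{17}$$

**Step 7: Conclusion.** Add (15), the bound of Step 5 and (17), and absorb the constant terms by (8). This gives $\mathcal R\le C(T+Kn)\rho(n)$. Since $K\le Cd\log(2dT)$, (2) follows. The statement on waiting times holds because $T\ge Cdn\log(2dn)$ implies $nd\log(2dT)\le T$. ∎

## Appendix C: Proof of Theorem 2

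Write $g_i=h_i(y_i)$, and let $g^b$ be the part of the vector $g$ on files of type $b$. By (3), the achievable vectors are exactly the $g\ge0$ with
$$\Gamma_l(g)\triangleq|g^l|+\frac1{2d}\sum_{b<l}\|g^b\|_2^2\le1,\qquad l=1,\dots,d.$$

**Arbitrary requests.** Take two files of each type. Define $s_l=1-\frac1{2d}\sum_{b<l}s_b^2$, so that $s_l\in[\frac12,1]$. Split time into $d$ phases, each of length at least $\lfloor T/d\rfloor$.

The *winner* of type $l$ is the file of that type requested more often in phase $l$, with ties broken by index. In phase $l$, draw requests independently with the following weights: $1$ for each file of type $l$, $s_b/d$ for the winner of each type $b<l$, and $0$ for all other files. The total weight is at most three.

Let $g^*$ equal $s_b$ on the winner of type $b$, for every $b$, and zero elsewhere. Then $\Gamma_l(g^*)=1$ for all $l$, and the weights in phase $l$ form the gradient $\nabla\Gamma_l(g^*)$. By convexity of $\Gamma_l$, we have $F(P_t)=P_t\cdot g^*$ for every $t$. Thus (9) equals $\mathbb E\sum_{t,i}g_i^*\zeta_{t,i}$.

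In phase $l$, the earlier winners contribute zero in expectation. Type $l$ contributes $s_l\mathbb E|X_l|/2$, where $X_l$ is the difference between its two counts in that phase. The inequality
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\tag{18}$$
gives $\mathbb E|X_l|\ge c\sqrt{T/d}$. Hence $V(T)\ge c\sqrt{dT}$.

**Stationary requests.** Fix any library and any $P$. Let $g^*$ be optimal for $P$, and let $\hat g$ be optimal for the empirical profile $\hat P$. Put $\xi=\hat P-P$ and $v=\hat g-g^*$. The excess loss $X=-P\cdot v$ satisfies $X\le\xi\cdot v$.

Let $\nu_l\ge0$ be Lagrange multipliers for $g^*$, and put $m_b=\sum_{l\ge b}\nu_l$, with $m_{d+1}=0$. For a file $i$ of type $b$, optimality gives $p_i\le\nu_b+m_{b+1}g_i^*/d\le m_b$. The Lagrangian is quadratic and is maximized over $g\ge0$ at $g^*$, so $X\ge\sum_b\frac{m_{b+1}}{2d}\|v^b\|_2^2$. Since $|v^b|\le2$,
$$X\le2\,\xi\cdot v-X\le\sum_b\min\Big\{\frac{2d\|\xi^b\|_2^2}{m_{b+1}},\ 4\|\xi^b\|_\infty\Big\},$$
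where the first entry is omitted if $m_{b+1}=0$. We use $\mathbb E\|\xi\|_2^2\le1/n$ and divide the types into three classes.

- Types with $m_{b+1}\ge d^{-4}$ contribute at most $2d^5/n\le2/\sqrt n$ in total expectation.
- At most one type has $m_b\ge d^{-4}>m_{b+1}$. It contributes at most $4/\sqrt n$.
- In every other type, all $p_i\le d^{-4}$. From $\mathbb E\xi_i^4\le3p_i^2/n^2+p_i/n^3$ we get $\mathbb E\|\xi^b\|_\infty\le(4d^{-4}n^{-2})^{1/4}$. These types contribute at most $4\sqrt2/\sqrt n$ in total.

The sum is below $12/\sqrt n$. ∎

## Appendix D: Proof of Theorem 3

**Step 1: Properties of $h$.** The derivative $h'$ decreases strictly from $\mu$ to $0$, and
$$r(u)\triangleq-\frac{h''(u)}{h'(u)}=\lambda M(1-u)^{M-1}+\frac{M-1}{1-u}.$$
Thus $u(z)=0$ for $z\le1$. For $z>1$ we have $h'(u(z))=\mu/z$ and $zu'(z)=1/r(u(z))$. Put $g(z)=h(u(z))$. Since $h'/r\le\lambda M/(\lambda M+M-1)\le2\omega$, and $r\le2S$ on $[0,\frac12]$,
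$$0\le zg'(z)\le2\omega\,\mathbf 1\{z>1\},\qquad u(z)\ge\frac{\min\{\log z,1\}}{2S}.\tag{19}$$

**Step 2: A potential.** Let $\varphi(z)=\max_u[zh(u)-\mu u]$, so that $\varphi'=g$. Define
$$H(k,\theta)=\mathbb Eg(G_k/\theta),\qquad\Psi_t(\theta)=\mu\theta+\sum_i\theta\,\mathbb E\varphi(G_{k^t_i}/\theta).$$
The function $\Psi_t$ is convex, with derivative $\mu(1-\sum_iU(k_i^t,\theta))$. Hence $\theta_t$ minimizes it on $[1,\infty)$. Since $U$ is nondecreasing in $k$, the sequence $\theta_t$ is nondecreasing. Weak duality and Jensen's inequality give $F(k^{T+1})\le\Psi_{T+1}(\theta_{T+1})$, while $\Psi_1(\theta_1)=\mu$.

For Lipschitz $f$, integration by parts gives
$$\mathbb Ef(G_{k+1})-\mathbb Ef(G_k)=\mathbb Ef'(G_{k+1}).\tag{20}$$
With $k=k^t_{i_t}$, it follows that
$$\Psi_{t+1}(\theta_{t+1})\le\Psi_{t+1}(\theta_t)=\Psi_t(\theta_t)+H(k+1,\theta_t).$$
By concavity, the policy's hit probability at time $t$ is at least $H(k,\theta_t)$. Its regret is therefore at most
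$$\mu+\sum_t\varepsilon_t,\qquad\varepsilon_t\triangleq H(k^t_{i_t}+1,\theta_t)-H(k^t_{i_t},\theta_t).$$
By (19) and (20), $\varepsilon_t\le2\omega/\theta_t$. Let $\theta_*=(T/S)^{2/3}\ge1$. The times with $\theta_t>\theta_*$ contribute at most $2\omega S^{2/3}T^{1/3}$.

**Step 3: Few files exceed the price.** We claim that if $\theta\ge1$, $\sum_ik_i\le T$ and $\sum_iU(k_i,\theta)\le2$, then
$$p\triangleq\sum_i\Pr\{G_{k_i}>\theta\}\le CS^{3/4}T^{1/4}\theta^{1/8}.\tag{21}$$
We first show that the density $f_k$ of $G_k$ satisfies, for integers $k\ge1$ and real $x\ge1$,
$$f_k(x)\le C\Pr\{G_k>x\}^{2/3}k^{1/3}x^{-5/6}.\tag{22}$$
Every Poisson($x$) point probability is at most $x^{-1/2}$. Hence $f_k(x)\le\min\{1,k/x\}\,x^{-1/2}$ for all $x>0$.

If $k\ge2x$, the Paley–Zygmund inequality gives $\Pr\{G_k>x\}\ge1/8$, and (22) follows. If $k<2x$, then $(\log f_k)''\ge-8/x$ on $[x/2,\infty)$. For $0\le s\le\sqrt x/4$, this gives
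$$f_k(x+s)^{2/3}f_k(x-2s)^{1/3}\ge e^{-1/2}f_k(x).$$
Thus $f_k(x+s)\ge cf_k(x)^{3/2}(kx^{-3/2})^{-1/2}$. Integrating over $s$ proves (22).

To prove (21), assume $p>0$. By (22) and Hölder's inequality, for all $x\ge\theta$,
$$\sum_{i:k_i\ge1}f_{k_i}(x)\le\bar f\triangleq Cp^{2/3}T^{1/3}\theta^{-5/6}.$$
With $s=p/(2\bar f)$, we get $\sum_i\Pr\{G_{k_i}>\theta+s\}\ge p/2$. By (19),
$$2\ge\sum_iU(k_i,\theta)\ge\frac p{8S}\min\{s/\theta,1\}.$$
So either $p\le16S$ or $p^{4/3}\le CST^{1/3}\theta^{1/6}$. Since $T\ge S$, each case implies (21).

**Step 4: Times with $\theta_t\le\theta_*$.** These form an initial interval $1,\dots,t_*$. Put $\Lambda_t(\theta)=\sum_iH(k_i^t,\theta)$. Then $\varepsilon_t=\Lambda_{t+1}(\theta_t)-\Lambda_t(\theta_t)$ and $\Lambda_1=0$, so
$$\sum_{t\le t_*}\varepsilon_t=\Lambda_{t_*+1}(\theta_{t_*})-\sum_{t<t_*}\int_{\theta_t}^{\theta_{t+1}}\Lambda_{t+1}'(\theta)\,d\theta.$$
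Only one count changes at a time, so $\sum_iU(k_i^{t+1},\theta)\le2$ for $\theta\ge\theta_t$. Since $h(u)\le\mu u$, the first term is at most $2\mu$. By (19), $-\partial_\theta H(k,\theta)\le(2\omega/\theta)\Pr\{G_k>\theta\}$. Now (21) gives
$$\sum_{t\le t_*}\varepsilon_t\le2\mu+C\omega S^{3/4}T^{1/4}\int_1^{\theta_*}\theta^{-7/8}d\theta\le2\mu+C\omega S^{2/3}T^{1/3}.$$
Since $\mu=\omega S\le\omega S^{2/3}T^{1/3}$, the upper bound follows.

**Step 5: The lower bound.** Let $J=S^{2/3}T^{1/3}$ and $N_0=2\lceil2J\rceil$. Then $4S\le4J\le N_0\le5J\le5T$. Draw requests independently and uniformly from $N_0$ files. By concavity, every policy has at most $Th(1/N_0)$ expected hits.

Pair these files and fix $s\in(0,1]$. In hindsight, give $(1+s)/N_0$ to the more requested file of each pair and $(1-s)/N_0$ to the other. On $[0,2/N_0]$ we have $h'\ge\mu/e$ and $|h''|\le2S\mu$. By (18), the two counts in a pair differ by at least $c\sqrt{T/N_0}$ in expectation. The expected regret is therefore at least
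$$cs\mu\sqrt{T/N_0}-\frac{s^2\mu ST}{N_0^2}\ge\mu(T/S)^{1/3}\Big(\frac{cs}{\sqrt5}-\frac{s^2}{16}\Big).$$
A small universal $s$ makes the bracket a positive constant. Finally, $\mu(T/S)^{1/3}=\omega S^{2/3}T^{1/3}$. ∎
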